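\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\sloppy
\title{Sampling with Successive Binning: Approaching the Gaussian
$K$-or-$L$ Multiple-Description Bound in Quasi-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $K$-or-$L$ problem, a white Gaussian source is encoded into $L$
descriptions, with distortion $d_K$ from any $K$ of them and $d_L$ from all
of them. Mashiach, \O stergaard and Zamir approach the optimal rate by
$M$-dimensional lattice quantization and random binning, losing at most
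$\frac12\log(2\pi eG_M)$ per description. We improve both the complexity and
the loss, assuming common randomness and that neither constraint is slack.
First, we replace random binning by successive polar decoding of randomly
sampled substreams. For all $K<L$ and fixed $d_L$, the total rate and the
distortions come within $\epsilon$ of the optimum, with block length
polynomial in $L/\epsilon$ and
$O(\min\{L,L/(K\epsilon)\}\log^2(L/\epsilon))$ real operations per sample.
Second, we keep random binning and quantize $M$ samples at a time. If $K/L$ and
the distortions are fixed and the optimal quantization noises are negatively
correlated, the loss of all descriptions together is $O(M^{-1}\log 2M)$,
however large $L$ is. For fixed $K,L,M$ and $d_L/d_K\to0$, the least total loss
tends to that of a single quantizer.
\end{abstract}

\section{Introduction}
A binning scheme for multiple descriptions (MD) must serve many decoders at
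once, because the encoder cannot know which descriptions will act as side
information for which. Random sampling can make these decoders look alike. If
samples are dealt at random to the descriptions and to the stages of decoding,
then the statistics seen by a decoder depend only on how many descriptions it
has. We use this observation to reduce the complexity and the rate loss of MD
coding.

Our setting is the Gaussian $K$-or-$L$ problem. Every set of $K$ out of $L$
equal-rate descriptions must give mean squared error $d_K$, and the full set
must give $d_L$. Ozarow \cite{Oz} solved the case $L=2$. In general, the
rate-distortion function (RDF) is achieved by the randomly binned codebooks of
Pradhan, Puri and Ramchandran (PPR) \cite{PPR}, as Wang and Viswanath
\cite{WV} proved.

Mashiach, \O stergaard and Zamir \cite{MOZ} asked whether sampling can be a
low-complexity replacement for this binning. Their sub-Nyquist delta-sigma
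quantization (DSQ) scheme is optimal only for $K$-sets that form a uniform
sampling pattern. Their main result \cite[Theorem~2]{MOZ} covers all $K$-sets,
with a loss of at most $\frac12\log(2\pi eG_M)$ per description, where $G_M$ is
the normalized second moment of an $M$-dimensional lattice. It has two costs.
Random binning returns, with a decoder that searches exponentially many
candidates, and the bound on the total loss is proportional to $L$.

Efficient codes are known for related problems. Polar codes \cite{Ar} are
optimal for lossy and Wyner--Ziv coding \cite{KU,HY,LSL}, and achieve MD regions
of El Gamal--Cover type \cite{Shi,BGW}, in which each description can be decoded
alone. They can be aligned to serve several receivers \cite{WS}, but the
alignment is repeated for each receiver, and here there are $\binom LK$
receivers. We know of no earlier scheme that comes within $\epsilon$ of the RDF
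for general $K$ at a cost polynomial in $L$ and $1/\epsilon$. As for the rate
loss, sequential dithered quantization \cite{CTBH} also pays it for each
quantizer. Lattice index assignments have been analyzed at high resolution and
without binning \cite{ZOKK}. Zhou \cite{Zh} found the second-order rates for
$L=2$ under the excess-distortion criterion.

In this paper we address each of the two costs. Theorem~\ref{th:fast} removes
random binning and lattice search. It gives fixed-rate codes for every $K<L$
with polynomial block length and quasi-linear encoding and decoding.
Theorem~\ref{th:many} keeps random binning and limits the quantizer dimension to
$M$. For fixed $K/L$ and fixed distortions at which noise shaping is needed, it
divides the loss bound of \cite{MOZ} by a constant multiple of $L$, and shows
that the resulting order in $M$ and $L$ is optimal for block-by-block
quantization. Theorem~\ref{th:zador} gives the exact loss in every fixed
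dimension as $d_L/d_K\to0$.

Section~\ref{sec:back} sets up the problem and a sampled test channel.
Section~\ref{sec:fast} combines this channel with successive binning, and
Section~\ref{sec:loss} studies the loss under random binning.
Section~\ref{sec:end} lists what remains open.

\section{The RDF and a Sampled Test Channel}
\label{sec:back}
Logarithms are natural, rates are in nats per source sample,
$[m]=\{1,\dots,m\}$, and $\one$ is the all-ones vector. The source is i.i.d.\
$\cN(0,1)$. Distortion means expected squared error per sample. Each description
has rate $R$. The terminals share randomness that is independent of the source,
as they share a dither in \cite{MOZ}.

Let $1\le K<L$ and $0<d_L<d_K<1$. Put
\begin{gather*}
p=\frac KL,\quad \nu_K=\frac{d_K}{1-d_K},\quad \nu_L=\frac{d_L}{1-d_L},\\
a=\frac{p(\nu_K-\nu_L)}{1-p},\quad \tau=a-\nu_L,\quad s=1-\tau .
\end{gather*}
Then $\tau+\nu_K=a/p$. \emph{We assume throughout that $0\le\tau\le1$.} In this
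range the least total rate $LR$ is \cite{WV}, \cite[Eq.~(1)]{MOZ}
\begin{equation}
R^*=\frac{f(p)}p+\frac12\log\frac a{\nu_L},\quad
f(x)=\frac12\log\Bigl(1+\frac{sx}a\Bigr).
\label{eq:rdf}
\end{equation}
At $\tau=0$ and $\tau=1$, this equals the trivial bounds
$\frac1{2p}\log\frac1{d_K}$ and $\frac12\log\frac1{d_L}$, respectively. Outside
the range, one constraint is slack and can be tightened to the boundary at no
cost.

\textbf{Test channel:} For $2\le m\le L$, let $Y_q=X+V_q$, $q\in[m]$, where
$V\sim\cN(0,amI-\tau\one\one^T)$ is independent of $X$. For $m=L$ this is the PPR
channel. The noises are negatively correlated exactly when $\tau>0$, which is
when the DSQ scheme shapes its noise. From $k=xm$ outputs, the best estimate of
$X$ and its distortion are
\begin{equation}
\hat X=\frac{\frac1m\sum_qY_q}{a+sx},\qquad d(x)=1-\frac x{a+sx}.
\label{eq:est}
\end{equation}
In particular $d(p)=d_K$ and $d(1)=d_L$. The outputs have covariance
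$amI+s\one\one^T$, so
\begin{align}
h_k:=h(Y_1,\dots,Y_k)&=\tfrac k2\log(2\pi eam)+f(k/m),\nonumber\\
h(Y_1,\dots,Y_m|X)&=\tfrac m2\log(2\pi eam)-\tfrac12\log\tfrac a{\nu_L}.
\label{eq:ent}
\end{align}

\textbf{Sampling:} We give the $m$ outputs to $m$ distinct descriptions, chosen
uniformly at random. Each description thus samples the source at $m/L$ of the
Nyquist rate. The next lemma bounds the noise amplification that this causes.

\begin{lemma}\label{lem:samp}
Let $J$ be a set of $yL\ge K$ descriptions, and let $k=xm$ be the number of
outputs given to $J$. Then $\E d(x)\le d(y)+1/(pm)$, and $x=y$ if $m=L$. If
$|J|=K$, then
\[
p^{-1}\E h_k-h(Y_1,\dots,Y_m|X)\le R^*.
\]
\end{lemma}
\begin{IEEEproof}
The count $k$ is hypergeometric, so $\E x=y$ and $\Var x\le y/m$. Since
$a+sy\ge y$, the function $d$ exceeds its tangent at $y$ by
\[
\frac{as(x-y)^2}{(a+sy)^2(a+sx)}\le\frac{(x-y)^2}{y^2}.
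\]
This gives the distortion bound. The last claim follows from \eqref{eq:ent} and
the concavity of $f$.
\end{IEEEproof}

\section{Sampling with Successive Binning}
\label{sec:fast}
We split each description into sparsely sampled substreams, which are decoded in
stages. Splitting as a substitute for joint decoding goes back to \cite{RU}, and
splitting into many small layers is used for multiple access in \cite{CY}. Here
a random sampling pattern makes each stage the same point-to-point Wyner--Ziv
problem for all $\binom LK$ receivers. We solve that problem with nested polar
codes and randomized encoding, following \cite{KU,HY,LSL}.

\subsection{Polarization}
Let $B$ be a $b$-bit label and $W$ arbitrary side information, and take $n=2^t$
independent copies of $(B,W)$. Apply Ar\i kan's transform to each bit plane, most
significant plane first, and list the results as $U_1,\dots,U_{bn}$. Let
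$P_l=\Pr(U_l=0|U^{l-1},W^n)$. These probabilities can be computed successively in
$O(bn\log n)$ operations from the single-letter probabilities of each bit given
$W$ and the earlier bits \cite{Ar}. Define
\begin{gather*}
Z_l=2\E\sqrt{P_l(1-P_l)},\qquad \cL(W)=\{l:Z_l\le n^{-4}\},\\
\cH(W)=\{l:1-Z_l^2\le n^{-4}\}.
\end{gather*}
By concavity, degrading $W$ can only increase $Z_l$. The following lemma is a
form of the results of \cite{HAU,GX}. We include a proof along their lines,
because we need both tails and absolute constants.

\begin{lemma}\label{lem:polar}
Both $|\cH(W)|\log2$ and $(bn-|\cL(W)|)\log2$ equal $nH(B|W)+O(bn^{1-c})$, where
$c>0$ and the implied constant are absolute.
\end{lemma}
\begin{IEEEproof}
Fix a plane, and count the earlier planes as side information. At a uniformly
random index, $Z_l$ results from $t$ steps, each of which maps the current value
$z$ to $z^2$ or to some $z^-\le2z-z^2$, according to a fair coin \cite{Ar}. Here
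$z^-=\E(z_1^2+z_2^2-z_1^2z_2^2)^{1/2}$ for i.i.d.\ $z_1,z_2\in[0,1]$ of mean $z$.
Jensen's inequality in each variable gives $z^-\ge z\sqrt{2-z^2}$. Hence
$1-(z^-)^2\le(1-z^2)^2$ and $1-z^-\le(1-z)(1-z^2)$.

One step therefore multiplies $\sqrt{z(1-z)}$, on average, by at most
\[
\tfrac12\sqrt{z+z^2}+\tfrac12\sqrt{(2-z)(1-z^2)}.
\]
This continuous function is at most $(1-z^2(1-z)/2)^{1/2}$ and equals $1/\sqrt2$
at $z=0,1$, so its maximum is below one. By Markov's inequality there is an
absolute $\alpha\in(0,\frac14)$ such that, after $\lfloor t/2\rfloor$ steps, one
of $z$ and $1-z^2$ is at most $2^{-2\alpha t}$, except with probability
exponentially small in $t$.

Each later step takes this quantity to at most its square with probability
$\frac12$, and at most doubles it otherwise. Choose an integer $r$ with
$2^r\alpha\ge5$. Except with exponentially small probability, the next
$\lfloor\alpha t\rfloor$ steps include $r$ squarings. The quantity is then at
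most $2^{-2^r\alpha t}\le2^{-5t}$, and it is at most $2^{-4t}$ at the end. So only
$O(bn^{1-c})$ indices lie outside $\cH\cup\cL$. The lemma follows from the chain
rule and $Z_l^2\le H(U_l|U^{l-1},W^n)/\log2\le Z_l$.
\end{IEEEproof}

\subsection{Making All Receivers Alike}
The scheme has four parameters: $m$, a number of stages $T$, an even word length
$b$, and $n=2^t\ge2$.

\textbf{Labels:} Let $\Delta=2^{-b/2}$. For an output $Y$, let $B'$ be the integer
nearest to $Y/\Delta$. Its label $B$ is $B'$ clipped to $[-2^{b-1},2^{b-1}-1]$,
represented by the binary digits of $B+2^{b-1}$. Write $\bar Y=\Delta B$.

\textbf{Sampling pattern:} Index the descriptions by $\Z_L$. A block consists of
$n$ frames, each with $LT$ source samples indexed by $(r,r')\in\Z_L\times\Z_T$.
Independently for each frame, draw a uniform permutation $\pi$ of $\Z_L$ and
independent uniform offsets $o_i\in\Z_T$, $i\in\Z_L$. Output $q$ of sample
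$(r,r')$ is assigned to description $i$ and stage $u\in\{0,\dots,T-1\}$, where
\[
i=\pi(r+q),\qquad u=r'+o_i \bmod T.
\]
Every triple $(i,q,u)$ occurs exactly once in each frame. Its $n$ labels form a
\emph{substream}.

\textbf{Side information:} In the \emph{reference model}, the samples pass through
the test channel independently of each other and of the pattern. The encoder's
side information for output $q$ is $W^e_q=\E[Y_q|X,Y_1,\dots,Y_{q-1}]$. It is
given by the noise feedback rule (cf.\ \cite{CTBH})
\[
W^e_q=X-\frac{\tau}{am-\tau(q-1)}\sum_{q'<q}(Y_{q'}-X).
\]
Now take a $K$-set $J$ and a label in substream $(i,q,u)$ with $i\in J$. Consider
the labels of the same source sample that belong to $J$ and to stages before $u$.
The decoder's side information $W^d_u$ consists of their number $j$ and their sum.

\begin{lemma}\label{lem:alike}
In the reference model, the $n$ pairs $(B,W^e_q)$ of a substream are i.i.d., with
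a law that depends only on $q$. The pairs $(B,W^d_u)$ are i.i.d., with a law that
does not depend on $J$, $i$ or $q$. Moreover,
$\cH(W^e_q)\cap\cL(W^d_u)=\emptyset$ for all $q$ and $u$.
\end{lemma}
\begin{IEEEproof}
Frames are i.i.d., and the pattern is independent of the source and the outputs.
This proves the first claim. The other $m-1$ descriptions that share the sample
are a uniform subset of $\Z_L\setminus\{i\}$. Let $\tilde k-1$ of them lie in $J$.
Then
\begin{equation}
\Pr(\tilde k=l)=l\Pr(k=l)/(pm),
\label{eq:bias}
\end{equation}
with $k$ as in Lemma~\ref{lem:samp}. Their stages $u-o_i+o_{i'}$ are independent
and uniform. So, given $\tilde k$, the number $j$ is binomial with parameters
$(\tilde k-1,u/T)$. Since the outputs are exchangeable, the second claim follows.

The outputs have the same joint law as $(Y_0+N_q)_{q\in[m]}$, with independent
$Y_0\sim\cN(0,s)$ and $N_q\sim\cN(0,am)$. Thus $W^d_u$ is a degraded version of
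$Y_0$, as an observation of $Y_q$. Also,
\[
\Var(Y_q|W^e_q)\le am-\tau\le am=\Var(Y_q|Y_0).
\]
Both $W^e_q$ and $Y_0$ are jointly Gaussian with $Y_q$, so $Y_0$ is in turn a
degraded version of $W^e_q$. Hence $\cH(W^e_q)\subseteq\cH(W^d_u)$, and the latter
set is disjoint from $\cL(W^d_u)$.
\end{IEEEproof}

\subsection{Approaching the $K$-or-$L$ RDF}
The encoder treats the substreams in increasing order of $q$. In each one it
generates $U_1,\dots,U_{bn}$ in turn. If $l\in\cH(W^e_q)$, then $U_l$ is a fresh
fair bit of common randomness. Otherwise $U_l$ is set to zero with probability
$P_l$, computed from $W^e_q$. The encoder inverts the transform to get the labels.
It then draws each $Y_q$ from its conditional law given $(B,W^e_q)$, which is a
truncated Gaussian, for use in the feedback rule.

Description $i$ consists of the bits outside $\cH(W^e_q)\cup\cL(W^d_u)$ from each
of its $mT$ substreams. All descriptions have the same fixed length.

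A $K$-set decodes its substreams in increasing order of $u$. It knows the
transmitted bits and the common bits. It sets each bit in $\cL(W^d_u)$ to its more
likely value given the earlier bits and $(W^d_u)^n$. A larger set $J$ does this for
$\lceil|J|/K\rceil$ of its $K$-subsets that together cover it. Each sample is then
estimated by \eqref{eq:est}, with $\bar Y_q$ in place of $Y_q$.

We count as one \emph{operation} an arithmetic step on real numbers, a table
lookup, a uniform random draw, or an evaluation of the Gaussian distribution
function or its inverse. The tables are prepared off line, and their preparation
is not counted.

\begin{theorem}\label{th:fast}
Let $1\le K<L$, $0\le\tau\le1$ and $0<\epsilon\le1$, and put
$\Theta=L(\nu_L+1/\nu_L)/\epsilon$. The parameters of the above scheme can be
chosen so that:
\begin{enumerate}
\item $LR\le R^*+\epsilon$;
\item every set $J$ with $|J|\ge K$ has distortion at most $d(|J|/L)+\epsilon$,
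which is $d_K+\epsilon$ for $|J|=K$ and $d_L+\epsilon$ for $|J|=L$;
\item the block length and the table sizes are at most $\Theta^{c_0}$;
\item the encoder and each decoder use
$O(\min\{L,L/(K\epsilon)\}\log^2\Theta)$ operations per source sample.
\end{enumerate}
Here $c_0$ and the implied constant are absolute.
\end{theorem}

\begin{IEEEproof}
Take $m=\min\{L,\lceil2/(p\epsilon)\rceil\}$ and $T=\lceil\Theta\rceil$. Note that
$\Theta\ge4$ and $m,L,1/\epsilon\le\Theta$. The variances
$v_j=\Var(Y_{j+1}|Y_1,\dots,Y_j)$ are nonincreasing in $j$, and
\begin{equation}
1/\Theta\le am\le v_j\le am+s\le2\Theta.
\label{eq:v}
\end{equation}
All implied constants in this proof are absolute.

\emph{Discretization.} Clipping occurs only when $4\Delta|Y|\ge1$. Hence
$|\bar Y-Y|\le\Delta(1+4Y^2)$ and $|B'-B|\le128\Delta^2Y^4$. The root mean square
of $\bar Y-Y$ is thus $O(\Delta\Theta)$. An integer variable of mean absolute value
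$\eta$ has entropy $O(\sqrt\eta)$, so $H(B'-B)=O(\Delta\Theta)$. Since $B'$ confines
$Y_q$ to an interval of length $\Delta$,
\begin{equation}
H(B|W^e_q)\ge h(Y_q|W^e_q)-\log\Delta-O(\Delta\Theta).
\label{eq:He}
\end{equation}
The terms $h(Y_q|W^e_q)$ add up to $h(Y_1,\dots,Y_m|X)$.

The best predictor of an output from $j$ others is their sum times $s/(am+sj)$. Its
coefficients add up to at most one. Apply it to the quantized outputs, in order to
predict $\bar Y$ plus an independent noise uniform on $[-\Delta/2,\Delta/2]$. The
root mean square error is at most $\sqrt{v_j}+O(\Delta\Theta)$. The Gaussian bound
on differential entropy and \eqref{eq:v} give
\begin{equation}
H(B|W^d_u)\le\psi(u/T)-\log\Delta+O(\Delta\Theta^2).
\label{eq:Hd}
\end{equation}
Here $\psi(y)=\E\frac12\log(2\pi ev_j)=\E(h_{j+1}-h_j)$, where $j$ is binomial
$(\tilde k-1,y)$ given $\tilde k$.

\emph{Rate.} The function $\psi$ is nonincreasing, and
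$\psi(0)-\psi(1)\le1/(2am)$ by \eqref{eq:v}. Each of the $\tilde k$ binomial
probabilities has integral $1/\tilde k$ over $y\in[0,1]$, so the differences
$h_{j+1}-h_j$ telescope. With \eqref{eq:bias}, we get
\begin{align*}
\frac mT\sum_{u=0}^{T-1}\psi(u/T)&\le m\int_0^1\psi(y)\,dy+\frac1{2aT}\\
&=m\E\frac{h_{\tilde k}}{\tilde k}+\frac1{2aT}
\le\frac{\E h_k}p+\frac\epsilon4 .
\end{align*}
By Lemmas~\ref{lem:polar} and~\ref{lem:alike}, a substream contributes
\[
nH(B|W^d_u)-nH(B|W^e_q)+O(bn^{1-c})
\]
nats to its description. Sum over $(i,q,u)$ and divide by the block length $nLT$.
Then \eqref{eq:He}, \eqref{eq:Hd} and Lemma~\ref{lem:samp} yield
\begin{equation}
LR\le R^*+\epsilon/4+O(m\Delta\Theta^2+mbn^{-c}).
\label{eq:rate}
\end{equation}

\emph{Distortion.} If the bits in $\cH(W^e_q)$ were also drawn according to $P_l$,
the encoder would generate the reference model exactly. Couple the two procedures
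bit by bit, with the same source and pattern. The probability that they first
differ at a given common bit is at most
\[
\E|P_l-\tfrac12|\le\tfrac12\sqrt{1-Z_l^2}\le n^{-2},
\]
where the expectation is in the reference model. In that model, by
Lemma~\ref{lem:alike}, the probability that a decoder makes its first error at a
given bit is at most $n^{-4}$. There are $mLTbn$ bits. So any fixed receiver
obtains the labels of the reference model, except with probability $O(mLTb/n)$.

The coefficients in \eqref{eq:est} add up to $1-d(x)\le1$. Quantization therefore
changes the root mean square error by $O(\Delta\Theta)$, and the estimate is always
bounded by $1/\Delta$. Apply the Cauchy--Schwarz inequality on the exceptional
event, and use Lemma~\ref{lem:samp}. For $\Delta\Theta\le1$, the distortion is at
most
\begin{equation}
d(|J|/L)+\frac\epsilon2
+O\Bigl(\Delta\Theta+\Delta^{-2}\sqrt{mLTb/n}\Bigr).
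\label{eq:dist}
\end{equation}
Choose $1/\Delta$, and then $n$, as the first power of two above a sufficiently
large absolute power of $\Theta$. The remainders in \eqref{eq:rate} and
\eqref{eq:dist} are then at most $\epsilon/2$. This proves 1) and 2).

\emph{Complexity.} The tables hold $m+T$ index sets, and the conditional
probabilities of the bits of $B$ for the $O(m^22^b)$ values of $W^d_u$. This proves
3). At the encoder, each prefix of a label corresponds to an interval, so its
probability is a difference of two values of the Gaussian distribution function.
Both kinds of side information are maintained as running sums. The encoder and each
decoder process $O(m)$ labels per source sample, at a cost of
$O(b\log n)=O(\log^2\Theta)$ each. This proves 4).
\end{IEEEproof}

\begin{remark}
The values $d(|J|/L)$ are the PPR distortions. The scheme thus retains the
performance of \cite{MOZ} at the intermediate receivers as well.
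\end{remark}

\section{The Rate Loss with Random Binning}
\label{sec:loss}
The polar transform acts as a quantizer of large dimension. We now fix the
dimension $M$ and, as in \cite{MOZ}, allow ideal binning over many blocks.

In an \emph{$M$-dimensional scheme}, each source block $X\in\mathbb R^M$ has its own
i.i.d.\ common randomness $C$. For each receiver $J$ (a $K$-set or $[L]$), the lossy
step computes a positive integer $F_J$ from $(X,C)$. The reconstruction $\hat X_J$
is a function of $(F_J,C)$ and meets the distortion constraint. The lossless step is
any code on $N$ blocks from which each receiver recovers its $N$ integers, with
error probability vanishing as $N\to\infty$. The \emph{total loss} $\delta_M$ is the
infimum of $LR-R^*$ over such schemes.

The corresponding figure in \cite[Theorem~2]{MOZ} is $\frac L2\log(2\pi eG_M)$. The
DSQ scheme also uses filters with memory across blocks. Our constructions need none,
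and our lower bounds concern only the class just defined.

\subsection{Two General Bounds}
Below, $\avg_J$ denotes the average over $K$-sets.

\begin{lemma}\label{lem:bin}
Let $B_0,\dots,B_L$ be discrete functions of $(X,C)$ with finite entropies given
$C$. Suppose that estimates from $(B_J,C)$ have distortion at most $d_K$ on average
over the $K$-sets $J\subset[L]$, and that an estimate from $(B_0,\dots,B_L,C)$ has
distortion at most $d_L$. Then
\[
M(R^*+\delta_M)\le\tfrac1p\avg_JH(B_J|C)+H(B_0|B_{[L]},C).
\]
\end{lemma}
\begin{IEEEproof}
Permute $B_1,\dots,B_L$ uniformly, and include the permutation in $C$. Every $K$-set
now has the average distortion, and $H(B_A|C)$ is a concave function of $|A|$ alone.
Hence $H(B_A|B_{J\setminus A},C)\le\frac{|A|}KH(B_J|C)$ for $A\subseteq J$. These
are the Slepian--Wolf conditions \cite{CT} for binning each stream at any rate above
$H(B_J|C)/K$ per block. (The random binning proof needs only the law of large
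numbers for the conditional self-informations.) Finally, bin $B_0$ just above its
conditional entropy, and split the bin index equally among the descriptions.
\end{IEEEproof}

For $\xi\sim\cN(0,I_M)$ and $0<D<1$, define the single-description loss
\[
\lambda_M(D)=\inf_Q\frac{H(Q(\xi))+\frac1{2D}\E\|\xi-Q(\xi)\|^2}M
-\frac12\log\frac eD,
\]
where $Q$ ranges over quantizers with countably many points. The next lemma follows
the converse of \cite{Oz,WV}, while retaining this loss. Its second part is the
Gaussian counterpart of the redundancy bound of \cite{ZYW}.

\begin{lemma}\label{lem:conv}
Let $\tau>0$ and $D=\nu_L/a$. Then
\[
\delta_M\ge\lambda_M(D)\ge\frac{\frac12\log M+\log(1-D)-O(1)}M,
\]
with an absolute implied constant.
\end{lemma}
\begin{IEEEproof}
Let $Y_0=sX+\sqrt{\tau s}\,V_0$, with independent $V_0\sim\cN(0,I_M)$. Given $Y_0$,
the block $X$ is $\cN(Y_0,\tau I)$. For the messages $S_i$, Han's inequality
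\cite{CT} gives
\begin{align*}
NMLR&\ge\tfrac1p\avg_JH(S_J|C^N)\\
&\ge\tfrac1p\avg_JI(S_J;Y_0^N|C^N)+H(S_{[L]}|Y_0^N,C^N).
\end{align*}
Apply Fano's inequality to the integers $\min\{F_J,r\}$, and let $N\to\infty$ and
then $r\to\infty$. This yields
\[
MLR\ge\tfrac1p\avg_JI(F_J;Y_0|C)+H(F_{[L]}|Y_0,C).
\]
Estimating $Y_0$ by $s\hat X_J$ shows that each mutual information is at least
$-\frac M2\log(\tau+sd_K)=Mf(p)$; this is trivial if $s=0$. The estimate
$(\tau\hat X_{[L]}+d_LY_0)/(\tau+sd_L)$ of $X$ has distortion at most
$\tau d_L/(\tau+sd_L)=\tau D$. Given $(Y_0,C)$, it defines a quantizer of the
standard Gaussian vector $(X-Y_0)/\sqrt\tau$. So the last entropy is at least
$M\lambda_M(D)+\frac M2\log\frac1D$. By \eqref{eq:rdf}, $\delta_M\ge\lambda_M(D)$.

Let $\phi_v$ be the $\cN(0,vI_M)$ density. For a quantizer with points $z_t$ of
probabilities $w_t$, put
\[
\omega_t(z)=\log\frac{w_t\phi_D(z-z_t)}{\phi_1(z)}.
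\]
Let $\omega$ be $\omega_t(\xi)$ at the selected index $t$. The expression minimized
in $\lambda_M(D)$, including its last term, equals $-\E\omega/M$. Since
$\E e^\omega\le1$, it is nonnegative. This settles $M\le2$.

Let $M\ge3$. Under $z\sim\cN(z_t,DI)$, the variable $\omega_t(z)$ is
$-\frac{1-D}2\chi^2_{M-1}$ plus an independent term. Its density is thus at most
$\kappa=O(1)/((1-D)\sqrt M)$. A change of measure gives
$\Pr(\omega_t(\xi)\ge y)\le w_t\kappa e^{-y}$. Summing over $t$, we get
$\Pr(\omega\ge y)\le\kappa e^{-y}$ for all real $y$, so $\E\omega\le1+\log\kappa$.
\end{IEEEproof}

\subsection{Many Descriptions}
We use about $M/\log M$ outputs per block, however many descriptions there are, and
select their codewords jointly. The codewords then form a sparse regression code,
and the covering step is a restricted second-moment argument in the spirit of
\cite{VT}. We need it to logarithmic precision, together with control of the
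partial sums seen by the $K$-sets.

\begin{theorem}\label{th:many}
Fix $p$, $d_K$ and $d_L$ with $0<\tau\le1$. There is a constant $c_1$, depending
only on these three numbers, such that for all $M\ge1$ and all $K,L$ with $K/L=p$,
\[
\frac{\log M}{2M}-\frac{c_1}M\le\delta_M\le c_1\frac{\log 2M}M .
\]
\end{theorem}
The sphere bound $G_M\ge\Gamma(\frac M2+1)^{2/M}/((M+2)\pi)$ shows that
$\frac12\log(2\pi eG_M)$ is at least an absolute positive multiple of
$(\log2M)/M$. The loss per description, $\delta_M/L$, is therefore $O(1/L)$ times
the bound of \cite[Theorem~2]{MOZ}, for every lattice of every dimension.

\begin{IEEEproof}
Lemma~\ref{lem:conv} gives the lower bound. In the rest of the proof, constants
depend only on $p,d_K,d_L$. For bounded $M$, use Lemma~\ref{lem:bin} with every
$B_i$ equal to the output of one scalar quantizer of distortion at most $d_L$. For
large $M$, take $m=\min\{L,\lfloor M/(c_2\log M)\rfloor\}$. Write $x=|A|/m$ for
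$A\subseteq[m]$. Given any constant $c'>0$, a large enough $c_2$ ensures
\begin{equation}
\sum_{\emptyset\ne A\subsetneq[m]}e^{-c'Mx(1-x)}
\le2\sum_{k\ge1}\bigl(me^{-\frac{c'M}{2m}}\bigr)^k\le M^{-4}.
\label{eq:sum}
\end{equation}

\emph{Target set.} Condition on $\tilde X=\sqrt MX/\|X\|$. Under a law $P^0$, let
$g_1,\dots,g_m$ be i.i.d.\ $\cN(0,\frac amI_M)$. Under a law $P$, let $g_q=Y_q/m$,
where the test channel acts on each coordinate of $\tilde X$. Write
$g(A)=\sum_{q\in A}g_q$ and $g=g([m])$. Under both laws, the deviations $g_q-g/m$
are independent of $g$ and have the same joint distribution. Under $P$,
$g\sim\cN(\tilde X,\nu_LI)$. The log-likelihood ratio of $P$ to $P^0$ for
$(g_q)_{q\in A}$ is
\[
\imath_A=-\frac M2\log\Bigl(1-\frac{\tau x}a\Bigr)
-\frac{\|g(A)-x\tilde X\|^2}{2x(a-\tau x)}+\frac{\|g(A)\|^2}{2ax}.
\]
Its mean under $P$ is $M\varphi(x)$, where
\[
\varphi(x)=-\tfrac12\log(1-\tau x/a)+sx/(2a).
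\]
Put $\gamma=\tau^2/(8a^2)>0$. Since $\varphi''\ge4\gamma$, we have
$\varphi(x)\le x\varphi(1)-2\gamma x(1-x)$. Let $\cS$ be the set of tuples such that
\begin{itemize}
\item[(a)] $\bigl|\|g-\tilde X\|^2-M\nu_L\bigr|\le1$ and
$|\langle g-\tilde X,\tilde X\rangle|\le1$;
\item[(b)] $\bigl|\sum_q\|g_q-g/m\|^2-aM(m-1)/m\bigr|\le1$;
\item[(c)] $\imath_A\le Mx\varphi(1)-\gamma Mx(1-x)$ for all
$\emptyset\ne A\subsetneq[m]$.
\end{itemize}
On $\cS$ we have $\imath_{[m]}=M\varphi(1)+O(1)$.

Under $P$, events (a) and (b) are independent. Bounding the Gaussian and chi-square
densities near their means shows that their probabilities are at least constant
multiples of $M^{-1}$ and $M^{-1/2}$. Given $g$ satisfying (a), write
$g(A)=xg+\sqrt{ax(1-x)}\,\xi$ with $\xi\sim\cN(0,I_M)$. Expanding the squares gives
\[
\imath_A=M\varphi(x)+O(1)+\langle v,\xi\rangle
+\frac{\tau x(1-x)}{2(a-\tau x)}(M-\|\xi\|^2),
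\]
where $\|v\|^2=O(Mx(1-x))$. Also $Mx(1-x)\ge\frac12c_2\log M$. By the Gaussian and
chi-square tail bounds, (c) fails for this $A$ with conditional probability at most
$2e^{-c'Mx(1-x)}$, with $c'>0$ independent of $c_2$. So \eqref{eq:sum} gives
$P(\cS)\ge M^{-2}$ for large $M$.

\emph{Covering.} Draw $m$ independent codebooks, each with
\[
\mu=\bigl\lceil\exp\{(M\varphi(1)+4\log M)/m\}\bigr\rceil
\]
i.i.d.\ $\cN(0,\frac amI_M)$ words. For large $c_2$, we have
$m\log\mu\le M\varphi(1)+4\log M+1$. Let $\Omega$ count the tuples in $\cS$ formed by
one word from each codebook. Then $\E\Omega\ge\mu^mM^{-2}e^{-M\varphi(1)-O(1)}$.
Markov's inequality gives
\[
P^0\bigl(\cS\mid(g_q)_{q\in A}\bigr)\le e^{\imath_A-M\varphi(1)+O(1)}.
\]
Group the pairs of tuples by the set $A$ on which their indices agree. Pairs with
$A=\emptyset$ are independent. Chebyshev's inequality, (c) and \eqref{eq:sum} now
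give
\[
\Pr(\Omega=0)\le O(M^2)\sum_{A\ne\emptyset}\mu^{-|A|}\sup_{\cS}e^{\imath_A}
=O(M^{-2}).
\]

The encoder picks the first tuple in $\cS$. If there is none, it replaces all $m$
indices by a failure symbol. The indices become the labels $B_i$ of $m$ randomly
chosen descriptions, and all other labels are constant. The codebooks and this
assignment form $C$.

Let $A$ be the set of outputs held by a receiver. Given the tuple and $k=|A|$, it is
a uniform $k$-subset of $[m]$. Thus $\E g(A)=xg$, and
\[
\E\|g(A)-xg\|^2=\frac{mx(1-x)}{m-1}\sum_q\|g_q-g/m\|^2 .
\]
By (a) and (b), these conditional expectations satisfy
\begin{equation}
\begin{split}
\E\langle g(A),\tilde X\rangle&=Mx+O(1),\\
\E\|g(A)\|^2&=Mx(a+sx)+O(1).
\end{split}
\label{eq:mom}
\end{equation}

\emph{Rate.} Give each of the $\mu^k$ index tuples on $A$ the weight
\[
\frac{\phi_{ax+sx^2}(g(A))}{\phi_{ax}(g(A))}
=\exp\Bigl\{\frac{s\|g(A)\|^2}{2a(a+sx)}-Mf(x)\Bigr\},
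\]
read as one if $k=0$. Give the failure symbol weight one. Over the random codebooks,
the total weight has mean $\mu^k+1$. Use the normalized weights as a coding
distribution for $B_J$. Jensen's inequality, \eqref{eq:mom} and the concavity of $f$
give
\[
H(B_J|C)\le pm\log\mu-\frac{Msp}{2a}+Mf(p)+O(1).
\]
Since $\varphi(1)-s/(2a)=\frac12\log(a/\nu_L)$, we get
$H(B_J|C)/p\le MR^*+O(\log M)$.

\emph{Distortion.} The receiver outputs $\hat X=g(A)/(a+sx)$, or zero on failure. By
\eqref{eq:mom}, $\E\|\tilde X-\hat X\|^2=M\E d(x)+O(1)$. The norm $\|X\|$ is
independent of $(\tilde X,\hat X)$. Replacing $\tilde X$ by $X$ therefore adds
\[
2\bigl(1-\E\|X\|/\sqrt M\bigr)\,\E\langle\tilde X,\hat X\rangle=O(1).
\]
By Lemma~\ref{lem:samp}, both distortions exceed their targets by at most
$O((\log M)/M)$.

All these estimates remain uniform when $\nu_K,\nu_L,a,\tau$ are multiplied by a
common factor in $[\frac12,1]$. Design the code for the factor $1-c_3(\log M)/M$,
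with $c_3$ large. The constraints are then met, and \eqref{eq:rdf} grows by
$O((\log M)/M)$. Lemma~\ref{lem:bin} completes the proof.
\end{IEEEproof}

\subsection{The Exact Loss in a Fixed Dimension}
We use Zador's entropy-constrained theorem, as proved in \cite{GLL}. Consider a
density on $\mathbb R^M$ with finite differential entropy $h$, whose partition into
unit cubes has finite entropy. As $D\to0$, the least entropy of a quantizer with
distortion at most $D$ is $h+\frac M2\log(b_M/D)+o(1)$. The infimum of entropy plus
$\frac1{2D}$ times the total mean squared error is this value plus $M/2+o(1)$. The
constant $b_M\le G_M$ depends only on $M$, and $b_1=1/12$.

The construction adds a refinement layer to staggered quantizers, as in \cite{TH}.
The extra step is to let the refinement index select nearly Gaussian offsets for the
side labels.

\begin{theorem}\label{th:zador}
Fix $K<L$ and $M$. As $d_L/d_K\to0$ within the range $0\le\tau\le1$,
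\[
\delta_M\to\tfrac12\log(2\pi e\,b_M).
\]
\end{theorem}
For scalar quantization, the total loss thus tends to $0.254\ldots$ bit. The bound of
\cite[Theorem~2]{MOZ} is $L$ times as large.

\begin{IEEEproof}
In this limit $\nu_L\to0$ and $\nu_L/a\to0$. Eventually $\tau>0$ and $\nu_K\le2/p$.
Lemma~\ref{lem:conv} and Zador's theorem give the lower bound.

Fix a small $\eta>0$, and let $\Pi=I-\one\one^T/L$. For all large $\sigma$ there is a
finitely supported random vector $W^0\in\Z^L$, with zero sum, such that
$\E W^0(W^0)^T\preceq(1-2\eta)\sigma^2\Pi$ and
\[
H(W^0)\ge\tfrac{L-1}2\log\bigl(2\pi e(1-4\eta)\sigma^2\bigr)-\tfrac12\log L.
\]
To obtain it, round a $\cN(0,(1-3\eta)\sigma^2\Pi)$ vector to the lattice of zero-sum
integer vectors, whose cell volume is $\sqrt L$. Then replace the result by zero
outside a large ball. Fix such a $\sigma$, and put $\Delta=\sqrt{aL}/\sigma$.

Let $C$ be uniform on $[0,\Delta/L)^M$, and let $j\in\Z^M$ be the point nearest to
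$L(X+C)/\Delta$. The error $E=j\Delta/L-C-X$ is uniform on a cube of side $\Delta/L$
and independent of $X$. Since $\nu_L/\Delta^2\to0$, Zador's theorem gives a quantizer
$B_0=Q(E)$ with distortion at most $\nu_L$ and
\[
H(B_0)/M\le\log(\Delta/L)+\tfrac12\log(b_M/\nu_L)+o(1).
\]
A cell of probability $\beta$ contributes at least a constant multiple of
$\Delta^2\beta^{1+2/M}$ to the distortion. So the largest cell probability tends to
zero. By grouping cells, we obtain a function $W=(W_1,\dots,W_L)\in(\Z^M)^L$ of $B_0$
whose law tends to that of $M$ independent copies of $W^0$, within the same finite
support. It is independent of $X$. Define, coordinatewise,
\[
B_i=\lfloor(j+i-1)/L\rfloor+W_i,\qquad i\in[L].
\]
Then $\sum_{i=1}^LB_i=j$. These labels therefore determine $j$ and $W$, and
\begin{equation}
H(B_0|B_{[L]},C)\le H(B_0)-H(W).
\label{eq:back}
\end{equation}
The central receiver knows $X+E-Q(E)$. Dividing by $1+\nu_L$ gives distortion at most
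$d_L$.

In every coordinate, $\Delta B_i-C$ is within $\Delta$ of $X+\Delta W_i$. Eventually,
the second-moment matrix of each coordinate of $\Delta W$ is at most
$(1-\eta)aL\Pi$. A $K$-set averages its vectors $\Delta B_i-C$ and divides by
$1+\nu_K$. As $a/p-a\le\nu_K$, its root mean square error is at most
\[
\frac{\sqrt{\nu_K^2+(1-\eta)\nu_K}+\Delta}{1+\nu_K}.
\]
Here $\Delta=O(\sqrt{\nu_K}/\sigma)$ and $\nu_K$ is bounded. So the error is at most
$\sqrt{d_K}$ once $\sigma$ is large in terms of $\eta,K,L$.

To bound $H(B_J|C)$, add independent noise uniform on $[-\Delta/2,\Delta/2]^M$ to
each $\Delta B_i-C$, $i\in J$. By Minkowski's inequality, each coordinate of the
result has second-moment matrix at most $(1+2\sqrt K/\sigma)^2(aLI+s\one\one^T)$. The
Gaussian entropy bound gives
\[
H(B_J|C)/M\le\tfrac K2\log(2\pi e\sigma^2)+f(p)+O(1/\sigma).
\]
Insert this and \eqref{eq:back} into Lemma~\ref{lem:bin}. Up to
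$O(\eta+1/\sigma)+o(1)$, the total rate is at most
\[
\frac{f(p)}p+\frac12\log\frac{2\pi e\,b_M\sigma^2\Delta^2}{L\nu_L}
=R^*+\frac12\log(2\pi e\,b_M).
\]
Take the limit in the distortions, then let $\sigma\to\infty$ and $\eta\to0$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:end}
Random sampling reduces the binning problem of all $\binom LK$ receivers to one
sequence of point-to-point problems. With common randomness, the Gaussian $K$-or-$L$
RDF can then be approached with polynomial block length and quasi-linear complexity.
Sampling also keeps the total loss of $M$-dimensional quantization bounded as $L$
grows, for fixed $K/L$ and fixed distortions with $\tau>0$.

These gains come from different codes, and the code of Theorem~\ref{th:many} is not
computationally efficient. We have not optimized the exponent $c_0$ or the constant
$c_1$. Theorem~\ref{th:many} also leaves open the unshaped case $\tau=0$.

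\end{document}
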